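\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Cc{\mathcal C}
\def\Pc{\mathcal P}
\def\Jc{\mathcal J}
\def\d{\mathrm d}
\def\I{\mathrm I}
\def\gP{\gamma_{\mathrm P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal index design for ESG incentive schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the disclosure model of Ben Tahar, Possama\"i, and Tan, a risk-averse principal indexes the pay of $n$ agents on a traded asset which weights $n$ local risk factors equally. We let her choose the weights, with arbitrary signs, of $k$ such indices, each signal having non-zero correlation with its local factor. Under any locally optimal choice, every agent's effort lies between its no-index and full-information levels, so the negative own-signal loadings found with equal weights cannot occur. When $k\ge2$ and an explicit condition excluding dominant agents holds, we find all optimal designs. They are balanced tight frames whose squared norms follow a water-filling rule, and the associated scheme is exactly market-neutral. If either hypothesis is dropped, the problem is NP-hard. Without these hypotheses, we prove for $1\le k<n$ that the best $k+1$ indices strictly outperform every market, with any number of noisy assets, whose total explanatory power is at most $k$. This rests on a Schur--Horn theorem with a prescribed kernel vector.
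\end{abstract}

\section{Introduction}

Rewards for sustainability disclosure can be tied to market prices, such as those of carbon credits or governance tokens. Ben Tahar, Possama\"i, and Tan \cite{BPT} study this in a continuous-time model with a risk-averse principal and $n$ agents. Agent $i$ controls the drift of a signal $Q^i$, whose noise is correlated with a local climate factor $X^i$. Contracts load on the signals and on one traded asset, driven by $(X^1+\dots+X^n)/\sqrt n$. Two findings of \cite{BPT} stand out. The optimal scheme becomes market-neutral as the principal's risk aversion $\gP$ tends to infinity. Moreover, in a heterogeneous team, an agent may receive a malus, that is, a negative loading on his own signal, and is then paid to degrade his disclosure.

\medskip
A platform which issues a token, however, also decides what the token tracks. We therefore ask the following question. \emph{If the principal can create $k$ indices out of the $n$ local factors, which ones should she create?} With $n$ indices, she would observe every factor. With fewer, agents must share them, and the position given to one agent affects the cost of hedging the others.

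\medskip
Our first result concerns efforts. Under any locally optimal design, each agent works at least as hard as with no index, and no harder than with all $n$ (Theorem \ref{th:effort}). In particular, nobody receives a malus. Furthermore, whenever a design does produce a malus for agent $i$, reversing the sign of $X^i$ in the indices strictly benefits the principal.

\medskip
Our second result solves the design problem when $k\ge2$ and no agent is dominant, in the sense of Condition \eqref{eq:H} below (Theorem \ref{th:main}). The principal divides $k$ units of coverage among the agents by water-filling, and realises this division with indices on which the agents' hedges cancel. The scheme is then market-neutral at finite $\gP$. The condition holds almost surely in large teams with i.i.d.\ compactly supported characteristics and $k=o(n)$. In a homogeneous team with risk aversion $\gamma$, the equally weighted index delivers only $\gamma/(\gamma+\gP)$ of a unit of coverage (Proposition \ref{prop:homog}).

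\medskip
Our third result covers general teams. Here the problem is NP-hard for each fixed $k$ (Proposition \ref{prop:hard}). It has a convex relaxation, in which the principal may use any number of noisy assets with total explanatory power at most $k$. We show that, for $1\le k<n$, the best $k+1$ indices strictly outperform this relaxation, whereas $k$ indices may fall short of it (Theorem \ref{th:extra}). The key step is a statement about real symmetric matrices (Theorem \ref{th:SH}). If $0\preceq M\preceq\I_n$ has integer trace and annihilates a vector with non-zero entries, then some matrix with the same properties and the same diagonal has at most two eigenvalues outside $\{0,1\}$.

\medskip
Several strands of work are related. On contracts, we use the framework of Holmstr\"om and Milgrom \cite{HM}, in the multiagent form of Hern\'andez Santib\'a\~nez \cite{HS} and \cite{BPT}. The value of an additional signal goes back to Holmstr\"om \cite{Hol}. Georgiadis and Szentes \cite{GS} and Li and Yang \cite{LY} let the principal choose what she observes, by sequential sampling and by partitioning performance data respectively. Magill and Quinzii \cite{MQ} give spanning conditions for the constrained efficiency of financial markets under moral hazard. On security design without moral hazard, Duffie and Jackson \cite{DJ}, Demange and Laroque \cite{DL}, and Athanasoulis and Shiller \cite{AS} obtain optimal assets as leading eigenvectors of an exogenous matrix. The idea that optimal assets should be swaps rather than the market portfolio is in \cite{AS}. In our problem the matrix depends on the design through the efforts. In the regime of Theorem \ref{th:main} its top eigenvalue has multiplicity larger than $k$, so the eigenvector rule does not identify the solution.

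\medskip
On the mathematical side, the diagonals of unconstrained projections are given by the Schur--Horn theorem, see Horn \cite{Horn}. Its use in design problems with dominant users is familiar from Viswanath and Anantharam \cite{VA}. Tight frames with equal norms and zero sum are spherical $2$-designs, see Heineken, Morillas, and Tarazaga \cite{HMT}, and their existence was settled by Mimura \cite{Mim}. Heterogeneous teams require unequal norms and weights. For rank reduction, Tantipongpipat, Samadi, Singh, Morgenstern, and Vempala \cite[Theorem 1.8]{TSSMV}, extending Pataki \cite{Pat}, show that $n$ linear constraints which are feasible on $\{0\preceq M\preceq\I,\ \tr[M]\le k\}$ can be met with rank at most $k+\lfloor\sqrt{2n+9/4}-3/2\rfloor$. For our constraints, Theorem \ref{th:SH} replaces this by the optimal bound $k+1$. Unlike theirs, it is an existence statement, and we claim no running time for it. Its proof follows the strategy of Benedetto and Fickus \cite{BF} of excluding spurious minima of a potential.

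\medskip
Section \ref{sec:model} presents the model and reduces the design problem to a minimisation over projections. Section \ref{sec:design} analyses this minimisation, for homogeneous and then heterogeneous teams, and ends with an economic discussion. The longer proofs are in Appendix \ref{app}.

{\small\paragraph{Notation and conventions.}
Vectors are columns, $(e_i)$ is the canonical basis, $1_n$ is the vector of ones, $\mathrm J_n\coloneqq1_n1_n^\top$, and $\odot$ is the entrywise product. We write $\Diag[x]$ for the diagonal matrix with diagonal $x$, $\diag M$ for the diagonal of $M$, and $\|x\|_M^2\coloneqq x^\top Mx$. Projections are real and orthogonal. For $\Jc\subset\{1,\dots,n\}$, $\R^\Jc$ is the space of vectors vanishing outside $\Jc$. If $P_V$ projects on a subspace $V$, the \emph{compression} of $M$ to $V$ is $P_VMP_V$, and $M$ is \emph{supported} on $V$ if it equals its compression. We set $[M,M']\coloneqq MM'-M'M$. Two symmetric matrices $M$ and $H$ commute if and only if $\tr[H[\Theta,M]]=0$ for every skew-symmetric $\Theta$, since this trace equals $\tr[\Theta[M,H]]$. Throughout, $n\ge2$, $T>0$, $0<\gP<\infty$, and
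\[
c_i>0,\quad\gamma_i>0,\quad\nu_i>0,\quad0<|\rho_i|<1,\quad i\in\{1,\dots,n\}.
\]
}

\section{Principal--multiagent model with several indices}\label{sec:model}

Let $B$, $W$ and $W^\circ$ be independent $\P$--Brownian motions, of dimensions $n$, $n$ and $k$. The signals and the local factors are
\[
Q^i\coloneqq Q^i_0+\nu_iB^i,\qquad X^i\coloneqq\rho_iB^i+\sqrt{1-\rho_i^2}\,W^i,\qquad i\in\{1,\dots,n\}.
\]
A \emph{market} with $k$ indices consists of weights $w\in\R^{n\times k}$ and a $k\times k$ noise covariance $\Gamma\succeq0$. Prices follow
\[
\d S^m_t=S^m_t(\mu\,\d t+\d R^m_t),\quad m\in\{1,\dots,k\},\qquad R\coloneqq w^\top X+\Gamma^{1/2}W^\circ.
\]
The market is \emph{pure} if $\Gamma=0$. The model of \cite{BPT} is the pure market with $k=1$ and $w=\sigma1_n/\sqrt n$. Set
\[
\bar w\coloneqq\Diag\Big[\Big(\sgn(\rho_i)\sqrt{1-\rho_i^2}\Big)_{i}\Big]w,\qquad G\coloneqq\bar w^\top\bar w+\Gamma,\qquad\Pi\coloneqq\bar wG^{-1}\bar w^\top,
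\]
where we assume $G\succ0$, which means that no index is redundant. We let $\Sigma\succ0$ be the covariance matrix of $(Q,R)$ per unit of time.

\medskip
We call $\Pi$ the \emph{information matrix}. It satisfies $0\preceq\Pi\preceq\I_n$. The entry $\Pi_{i,i}$, which we call the \emph{coverage} of agent $i$, is the fraction of the variance of $W^i_T$ explained by $(Q,S)$. Thus $\tr[\Pi]$ is the total explanatory power of the market. For a pure market, $\Pi$ is the projection on the range of $\bar w$. Every $0\preceq\Pi\preceq\I_n$ comes from a market: write $\Pi=U\Diag[s]U^\top$ with $U^\top U=\I$ and $s_m\in(0,1]$, and take $\bar w=U$ and $\Gamma=\Diag[s]^{-1}-\I$. Having no index corresponds to $\Pi=0$, and full information to $\Pi=\I_n$.

\subsection{Problem of the agents}

An action profile is a bounded predictable $\R^n$-valued process $\alpha$. As in \cite[Section 2]{BPT}, it induces by Girsanov's theorem a measure $\P^\alpha$ under which $(Q-Q_0-\int_0^\cdot\alpha_t\d t,R)$ is a Brownian motion with covariance $\Sigma$. Agent $i$ has exponential utility with risk aversion $\gamma_i$, bears the cost $\frac{c_i}2\int_0^T(\alpha_t^i)^2\d t$, and has reservation certainty equivalent $r_i$.

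\medskip
We work with contracts of the form to which \cite[Section 2.2.1]{BPT} reduces the problem. Given bounded predictable sensitivities $Z^i=(Z^{Q,i},Z^{S,i})$, valued in $\R^n\times\R^k$, and constants $Y_0^i\ge r_i$, set $\alpha^{Z,i}\coloneqq Z^{Q,i,i}/c_i$. Agent $i$ is paid
\begin{equation}\label{eq:Y}
Y^i_T\coloneqq Y^i_0+\int_0^T\Big(\frac{c_i}2(\alpha_t^{Z,i})^2+\frac{\gamma_i}2\|Z_t^i\|_\Sigma^2\Big)\d t+\int_0^TZ_t^{Q,i}\cdot(\d Q_t-\alpha^Z_t\d t)+\int_0^TZ_t^{S,i}\cdot\d R_t.
\end{equation}
If he plays $\alpha^i$ while the others follow $\alpha^Z$, his utility is the expectation, under an equivalent measure, of
\[
-\exp\bigg(-\gamma_iY_0^i+\frac{\gamma_ic_i}2\int_0^T(\alpha^i_t-\alpha_t^{Z,i})^2\d t\bigg).
\]
Hence $\alpha^Z$ is a Nash equilibrium, with certainty equivalents $Y_0$. Boundedness is only used to ensure that stochastic exponentials are martingales.

\subsection{Problem of the principal}

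The principal has exponential utility with risk aversion $\gP$ over $1_n\cdot(Q_T-Y_T)/n$. For $z=(z^1,\dots,z^n)$, let $z^0\coloneqq(1_n,0)-\sum_{i=1}^nz^i$ be her residual exposure, and define
\[
f(z)\coloneqq\frac1n\sum_{i=1}^n\bigg(\frac{z^{Q,i,i}}{c_i}-\frac{(z^{Q,i,i})^2}{2c_i}-\frac{\gamma_i}2\|z^i\|_\Sigma^2\bigg)-\frac{\gP}{2n^2}\|z^0\|_\Sigma^2.
\]
By \eqref{eq:Y}, her utility is the expectation, again under an equivalent measure, of
\[
-\exp\bigg(-\frac{\gP}n1_n\cdot(Q_0-Y_0)-\gP\int_0^Tf(Z_t)\d t\bigg).
\]
It is therefore optimal to take $Y_0=r$, and $Z$ constant and equal to the maximiser $z^\star$ of the strictly concave function $f$. Her certainty equivalent is then $1_n\cdot(Q_0-r)/n+Tf(z^\star)$.

\subsubsection{Optimal contract in a given market}

Introduce the risk tolerances and their shares
\[
\tau_0\coloneqq\frac n{\gP},\qquad\tau_i\coloneqq\frac1{\gamma_i}\ \ (i\ge1),\qquad\bar\tau\coloneqq\sum_{i=0}^n\tau_i,\qquad\theta_i\coloneqq\frac{\tau_i}{\bar\tau}\ \ (i\ge0),
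\]
and, for $i\in\{1,\dots,n\}$, the positive constants
\[
v_i\coloneqq\sqrt{\theta_i},\qquad h_i\coloneqq\frac{|\rho_i|}{\nu_i\sqrt{\gamma_i(1-\rho_i^2)}},\qquad a_i\coloneqq\frac{1-\theta_i}{h_i},\qquad\beta_i\coloneqq\frac1{h_i^2}\bigg(c_i+\frac{1-\theta_i}{\gamma_i\nu_i^2}\bigg).
\]
The vectors $\theta$, $v$, $h$, $a$ and $\beta$ are indexed by $\{1,\dots,n\}$. Since $\|v\|^2=1-\theta_0$, we have $\I_n-vv^\top\succ0$. Define
\[
A(\Pi)\coloneqq\Diag[\beta]+(\I_n-vv^\top)\odot\Pi,\qquad x(\Pi)\coloneqq A(\Pi)^{-1}a,\qquad L(\Pi)\coloneqq\frac12a^\top A(\Pi)^{-1}a.
\]
By Schur's product theorem, $A(\Pi)\succeq\Diag[\beta]\succ0$. The next result extends the solution of \cite{BPT} to an arbitrary market. It is proved in the appendix.

\begin{proposition}[Value of a market]\label{prop:value}
In a market with information matrix $\Pi$, and with $x\coloneqq x(\Pi)$, one has
\begin{gather}
nf(z^\star)=\sum_{i=1}^n\frac1{2c_i}-\frac{\|\nu\|^2}{2\bar\tau}-L(\Pi),\label{eq:value}\\
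z^{Q,i,i,\star}=b_i(\Pi)\coloneqq1-\frac{c_ix_i}{h_i},\qquad z^{S,i,\star}=-\sqrt{\tau_i}\,G^{-1}\bar w^\top\big(x_ie_i-v_i(v\odot x)\big),\qquad i\in\{1,\dots,n\}.\label{eq:loadings}
\end{gather}
\end{proposition}

\paragraph{How to read the value.}
The first two terms in \eqref{eq:value} are the first-best surplus, which does not depend on the market. Thus $L(\Pi)$ is the agency cost. The matrix $A(\Pi)$ records two effects of the indices. The term $\I_n\odot\Pi$ is the coverage, which makes each effort easier to measure. The term $-(vv^\top)\odot\Pi$ is the part of this benefit which is lost when the agents' hedges do not cancel.

\subsubsection{The design problem}

Set $H(x)\coloneqq\Diag[x](\I_n-vv^\top)\Diag[x]\succeq0$ for $x\in\R^n$. We shall often use the identities
\begin{gather}
L(\Pi)=\max_{x\in\R^n}\bigg\{a\cdot x-\frac12\sum_{i=1}^n\beta_ix_i^2-\frac12\tr[H(x)\Pi]\bigg\},\label{eq:dual}\\
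A(\Pi)x=(\beta+\diag\Pi)\odot x-v\odot\big(\Pi(v\odot x)\big).\label{eq:Ax}
\end{gather}
The maximum in \eqref{eq:dual} is attained only at $x(\Pi)$. It follows that the smooth function $L$ is convex and non-increasing for $\preceq$, with gradient $-\frac12H(x(\Pi))$.

\medskip
For $k\in\{0,\dots,n\}$, let $\Pc_k$ be the set of projections of rank $k$, let $\Cc_k\coloneqq\{0\preceq\Pi\preceq\I_n:\tr[\Pi]\le k\}$, and set
\[
L_k\coloneqq\min_{\Pi\in\Pc_k}L(\Pi),\qquad\widehat L_k\coloneqq\min_{\Pi\in\Cc_k}L(\Pi).
\]
By monotonicity, $L_k$ is the least agency cost over all markets with $k$ indices. The number $\widehat L_k\le L_k$ is the least agency cost over markets of any size with explanatory power at most $k$. It is the value of a semidefinite program, since $L(\Pi)\le t$ if and only if $\big(\begin{smallmatrix}A(\Pi)&a\\a^\top&2t\end{smallmatrix}\big)\succeq0$.

\section{Structure of optimal markets}\label{sec:design}

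\subsection{Sign structure and a lower bound}

We call $\Pi$ \emph{stationary} if $\eps\longmapsto L(\mathrm e^{\eps\Theta}\Pi\mathrm e^{-\eps\Theta})$ has zero derivative at $0$ for every skew-symmetric $\Theta$. Every local minimiser of $L$ on $\Pc_k$ or on $\Cc_k$ is stationary.

\begin{theorem}[Efforts under a locally optimal design]\label{th:effort}
Let $0\preceq\Pi\preceq\I_n$ and $i\in\{1,\dots,n\}$.
\begin{itemize}
\item[$(i)$] If $\Pi$ is stationary, then $x_i(\Pi)>0$ and
\[
0<\theta_i<b_i(0)\le b_i(\Pi)\le b_i(\I_n)<1.
\]
\item[$(ii)$] Whether or not $\Pi$ is stationary, the information matrix $\Pi'$ obtained by changing the sign of the $i$th row of $w$ satisfies
\[
L(\Pi')\le L(\Pi)-\frac{2(1-\theta_i)}{c_i}\big(b_i(0)-b_i(\Pi)\big).
\]
In particular, $L(\Pi')<L(\Pi)$ whenever $b_i(\Pi)\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $A\coloneqq A(\Pi)$, $x\coloneqq x(\Pi)$ and $H\coloneqq H(x)$.

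\medskip
$(i)$ Stationarity means that $\tr[H[\Theta,\Pi]]=0$ for all skew-symmetric $\Theta$, so $H$ and $\Pi$ commute. Hence $0\preceq H\Pi\preceq H$. The $i$th row of $Ax=a$ reads
\begin{equation}\label{eq:row}
a_i=\beta_ix_i+e_i^\top(\I_n-vv^\top)\Diag[x]\Pi e_i.
\end{equation}
Suppose that $x_i=0$. Then $H\Pi e_i=\Pi He_i=0$, and so $\Diag[x]\Pi e_i=0$ because $\I_n-vv^\top\succ0$. By \eqref{eq:row} this gives $a_i=0$, a contradiction. Multiplying \eqref{eq:row} by $x_i\ne0$, we get $a_ix_i=\beta_ix_i^2+(H\Pi)_{i,i}$, where $0\le(H\Pi)_{i,i}\le(1-\theta_i)x_i^2$. Therefore
\[
x_i(\I_n)=\frac{a_i}{\beta_i+1-\theta_i}\le x_i\le\frac{a_i}{\beta_i}=x_i(0).
\]
We conclude with \eqref{eq:loadings}, noting that $b_i(0)=1-c_i(1-\theta_i)/(h_i^2\beta_i)$ and $h_i^2\beta_i>c_i$.

\medskip
$(ii)$ With $O\coloneqq\I_n-2e_ie_i^\top$, we have $\Pi'=O\Pi O$ and $A(\Pi')=OAO$. Since $Oa=a-2a_ie_i$ and $(A^{-1})_{i,i}\le1/\beta_i$,
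\[
L(\Pi')=L(\Pi)-2a_ix_i+2a_i^2(A^{-1})_{i,i}\le L(\Pi)-2a_i\big(x_i-x_i(0)\big),
\]
which is the claim by \eqref{eq:loadings}.
\end{proof}

For $k\ge1$, let $\ell>0$ be the unique solution of $\sum_{i=1}^n(a_i/\ell-\beta_i)^+=k$. Define the \emph{water-filling coverage} $\eta$ and the associated quantities by
\begin{equation}\label{eq:water}
\eta_i\coloneqq\Big(\frac{a_i}\ell-\beta_i\Big)^+,\qquad x_i^\star\coloneqq\frac{a_i}{\beta_i+\eta_i}=\min\Big\{\ell,\frac{a_i}{\beta_i}\Big\},\qquad\underline L_k\coloneqq\frac12\sum_{i=1}^n\frac{a_i^2}{\beta_i+\eta_i}.
\end{equation}

\begin{proposition}[Water-filling bound]\label{prop:bound}
For $k\ge1$ and $\Pi\in\Cc_k$, one has $L(\Pi)\ge\underline L_k$. Equality holds if and only if
\begin{equation}\label{eq:balanced}
\diag\Pi=\eta\quad\text{and}\quad\Pi v=0.
\end{equation}
In that case, $x(\Pi)=x^\star$ and $\Pi(v\odot x^\star)=0$.
\end{proposition}

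\begin{proof}
We take $x=x^\star$ in \eqref{eq:dual} and use $\sum_i\eta_i(x_i^\star)^2=k\ell^2$ to get
\[
L(\Pi)\ge\underline L_k+\frac12\bigg(k\ell^2-\sum_{i=1}^n\Pi_{i,i}(x_i^\star)^2\bigg)+\frac12\|v\odot x^\star\|_\Pi^2.
\]
The last two terms are non-negative. If $L(\Pi)=\underline L_k$, then $x(\Pi)=x^\star$ and $\Pi(v\odot x^\star)=0$, so \eqref{eq:Ax} gives $\diag\Pi=\eta$. Now whenever $\diag\Pi=\eta$, the columns of $\Pi$ with $\eta_i=0$ vanish, and thus $\Pi(v\odot x^\star)=\ell\,\Pi v$. This proves \eqref{eq:balanced}. Conversely, under \eqref{eq:balanced}, the same identity and \eqref{eq:Ax} give $A(\Pi)x^\star=a$, whence $L(\Pi)=\frac12a\cdot x^\star=\underline L_k$.
\end{proof}

Write $\Pi\in\Pc_k$ as $UU^\top$, where $U\in\R^{n\times k}$ has orthonormal columns and rows $u_1^\top,\dots,u_n^\top$. We see that $L_k=\underline L_k$ if and only if there are vectors $u_i\in\R^k$ with
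\begin{equation}\label{eq:frame}
\sum_{i=1}^nu_iu_i^\top=\I_k,\qquad\sum_{i=1}^nv_iu_i=0,\qquad\|u_i\|^2=\eta_i,\quad i\in\{1,\dots,n\}.
\end{equation}
We call such a family a \emph{balanced tight frame}.

\subsection{Homogeneous case}

Here $(c_i,\gamma_i,\nu_i,\rho_i)\equiv(c,\gamma,\nu,\rho)$. Then $\eta_i=k/n$, and \eqref{eq:frame} says that the $u_i$ form a spherical $2$-design, repetitions being allowed. The existence part of the next result is thus due to Mimura \cite{Mim}. We include a construction for completeness.

\begin{proposition}[Homogeneous closed forms]\label{prop:homog}
In a homogeneous team, set $\phi(s)\coloneqq na_1^2/(2(\beta_1+s/n))$.
\begin{itemize}
\item[$(i)$] For $1\le k\le n-1$, one has $L_k=\phi(k)$, unless $n$ is odd and $k\in\{1,n-2\}$, in which case $L_k>\phi(k)$.
\item[$(ii)$] The equally weighted index has agency cost $\phi\big(\gamma/(\gamma+\gP)\big)$.
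\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ We have $\underline L_k=\phi(k)$. The map $\Pi\longmapsto\I_n-\mathrm J_n/n-\Pi$ exchanges the projections solving \eqref{eq:balanced} for $k$ and for $n-1-k$. For $k=1$, \eqref{eq:frame} asks for $n$ numbers $\pm n^{-1/2}$ with zero sum. This settles the two exceptional cases.

If $k$ or $n$ is even, let $U_{n,k}$ have the columns $\sqrt{2/n}(\cos(2\pi jm/n))_j$ and $\sqrt{2/n}(\sin(2\pi jm/n))_j$ for $1\le m\le\lfloor k/2\rfloor$, together with $((-1)^j/\sqrt n)_j$ if $k$ is odd. Its rows satisfy \eqref{eq:frame}. If $n$ and $k$ are odd and $3\le k\le n-4$, we may assume $k\le(n-1)/2$, so that $t\coloneqq3k/(2n)<1$. Multiply the two columns of $U_{n-3,k}$ with $m=1$ by $\sqrt{1-t}$. Then append three rows, equal to $\sqrt t\,U_{3,2}$ in these two columns and to zero elsewhere. The columns remain orthonormal with zero sum, and the squared row norms are $(k-2t)/(n-3)=2t/3=k/n$.

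\medskip
$(ii)$ Here $\Pi=\mathrm J_n/n$, so $A(\Pi)1_n=(\beta_1+\theta_0/n)1_n$, and $\theta_0=\gamma/(\gamma+\gP)$.
\end{proof}

\subsection{Heterogeneous case without dominant agents}

We say that no agent is dominant when the coverage \eqref{eq:water} satisfies
\begin{equation}\label{eq:H}
\max_i\eta_i\le\frac14,\qquad\max_i\frac{\eta_i}{\gamma_i}\le\frac15\sum_{j=1}^n\frac{\eta_j}{\gamma_j}.\tag{H}
\end{equation}

\begin{theorem}[Optimal indices]\label{th:main}
Assume $k\ge2$ and \eqref{eq:H}. Then \eqref{eq:frame} has a solution, and $L_k=\widehat L_k=\underline L_k$. The optimal markets with $k$ indices are exactly the pure markets whose weights are, up to an invertible linear recombination of the indices,
\[
w^\top e_i=\frac{\sgn(\rho_i)}{\sqrt{1-\rho_i^2}}\,u_i,\qquad i\in\{1,\dots,n\},
\]
for a solution $(u_i)$ of \eqref{eq:frame}. With these weights, the optimal contract satisfies
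\[
z^{Q,i,i,\star}=\max\Big\{b_i(0),\,1-\frac{c_i\ell}{h_i}\Big\},\qquad z^{S,i,\star}=-\frac{\ell}{\sqrt{\gamma_i}}\,u_i,\qquad\sum_{i=1}^nz^{S,i,\star}=0.
\]
\end{theorem}

\begin{proof}
Since $v_i^2$ is proportional to $1/\gamma_i$, Lemma \ref{lem:frame} constructs a solution of \eqref{eq:frame}. By Proposition \ref{prop:bound}, the three values coincide, and a market with $k$ indices is optimal if and only if \eqref{eq:balanced} holds. As $\tr[\Pi]=k-\tr[G^{-1}\Gamma]$, such a market is pure. Recombining the indices so that $\bar w=U$ has orthonormal columns turns \eqref{eq:balanced} into \eqref{eq:frame}. Finally, we insert $G=\I_k$, $x=x^\star$ and $U^\top(v\odot x^\star)=0$ in \eqref{eq:loadings}, and note that $x_i^\star u_i=\ell u_i$.
\end{proof}

\begin{corollary}[Large teams]\label{cor:large}
Fix $\gP$, and let $(c_i,\gamma_i,\nu_i,\rho_i)_{i\ge1}$ be i.i.d.\ with values in a compact subset of $(0,\infty)^3\times((-1,1)\setminus\{0\})$. If $k=k_n\ge2$ and $k_n/n\longrightarrow0$, then, almost surely, \eqref{eq:H} and the conclusions of Theorem {\rm\ref{th:main}} hold for all large $n$.
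\end{corollary}

\begin{proof}
Uniformly in $i\le n$, we have $\theta_i=O(1/n)$, the $\beta_i$ lie in a fixed interval $[1/C,C]$, and $a_i/\beta_i=\chi_i+O(1/n)$, where the $\chi_i\coloneqq h_i/(c_i+1/(\gamma_i\nu_i^2))$ are i.i.d. Let $\bar\chi>0$ be their essential supremum, and fix a rational $\eps>0$. Almost surely, a positive asymptotic fraction of the agents have $\chi_i\ge\bar\chi-\eps$. If $\ell\le\bar\chi-3\eps$ and $n$ is large, each of them has $\eta_i\ge\eps/(C\bar\chi)$, which contradicts $k_n=o(n)$. Hence $\liminf_n\ell\ge\bar\chi$, and $\max_i\eta_i\longrightarrow0$. Since $\sum_j\eta_j/\gamma_j\ge2/\max_j\gamma_j$, both parts of \eqref{eq:H} follow.
\end{proof}

\subsection{Heterogeneous case in general}

We first show that neither hypothesis of Theorem \ref{th:main} can simply be dropped.

\begin{proposition}[Limits of the closed form]\label{prop:hard}
Fix $k\ge1$ and a rational $\gP>0$.
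\begin{itemize}
\item[$(i)$] Given a team with rational parameters and a rational $t$, it is {\rm NP}-hard to decide whether $L_k\le t$, even if the agents differ only by their effort costs. For $k=1$, this remains true under \eqref{eq:H}.
\item[$(ii)$] There is a team with $n=k+2$ for which $\widehat L_k<L_k$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ We reduce from \textsc{Partition} \cite{Karp}: given positive integers $d_1,\dots,d_m$, with $m\ge2$, decide whether $\sum_j\pm d_j=0$ for some signs. Let $n\coloneqq m+k-1$, and complete $d$ with zeros to a vector of $\R^n$. Let $\Pi_0$ project on $V_0\coloneqq\R^{\{1,\dots,m\}}\cap1_n^\perp$, and let $\Pi_1\coloneqq\I_n-\mathrm J_n/n-\Pi_0$. The latter projects on the span of the $k-1$ vectors $g_i\coloneqq e_i-1_n/n$, $i>m$. Set
\[
\tilde\eta\coloneqq\diag\Pi_1+\frac{d\odot d}{\|d\|^2},\qquad\gamma_i\coloneqq1,\qquad\rho_i\coloneqq\frac35,\qquad\nu_i\coloneqq\frac34,\qquad c_i\coloneqq2-\tilde\eta_i>0.
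\]
Then $h_i=1$, and $v_i$, $a_i$ and $\beta_i+\tilde\eta_i$ do not depend on $i$. Since $\tilde\eta\ge0$ sums to $k$, we get $\eta=\tilde\eta$. Take for $t$ the rational number $\underline L_k$. By Proposition \ref{prop:bound}, $L_k\le t$ if and only if some $\Pi\in\Pc_k$ has diagonal $\eta$ and annihilates $1_n$.

For such a $\Pi$ and $i>m$, we have $g_i^\top\Pi g_i=\eta_i=1-1/n=\|g_i\|^2$, so $\Pi g_i=g_i$. Hence $\Pi=\Pi_1+uu^\top$, with $u\in V_0$ and $u_j=\pm d_j/\|d\|$. Conversely, any such $u$ gives a suitable $\Pi$. Thus $L_k\le t$ exactly when the partition exists.

When $k=1$, we first append six copies of $1+\sum_jd_j$ to the list. They must cancel each other in any vanishing signed sum, so the answer is unchanged. Now $\eta_i\le1/6$, and \eqref{eq:H} holds.

\medskip
$(ii)$ Take $m=3$ and $d_1=d_2=d_3=1$. There is no partition, so $L_k>\underline L_k$. However, $\Pi_1+\Pi_0/2\in\Cc_k$ satisfies \eqref{eq:balanced}.
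\end{proof}

This hardness concerns exact optimality. For a single index, which is the setting of \cite{BPT}, a simple rule loses at most a fraction $\gP/(n\min_i\gamma_i)$ of the attainable gain.

\begin{proposition}[A nearly optimal single index]\label{prop:single}
Let $k=1$. Define $u\in\R^n$ by $u_i\coloneqq\pm\sqrt{\eta_i}$, the signs being chosen successively so that $u_i\sum_{j<i}v_ju_j\le0$. Then
\[
L_0-L(uu^\top)\ge\bigg(1-\frac{\gP}n\max_i\frac{\eta_i}{\gamma_i}\bigg)(L_0-\underline L_1).
\]
\end{proposition}

\begin{proof}
The choice of signs gives $(v\cdot u)^2\le\max_i\theta_i\eta_i$. Since $A(uu^\top)=\Diag[\beta+\eta]-(v\odot u)(v\odot u)^\top$, the Sherman--Morrison formula yields
\[
L(uu^\top)-\underline L_1=\frac{\ell^2(v\cdot u)^2}{2\big(1-\sum_i\theta_i\eta_i/(\beta_i+\eta_i)\big)}\le\frac{\ell^2}2\max_i\frac{\theta_i\eta_i}{\theta_0}.
\]
Finally, $\theta_i/\theta_0=\gP/(n\gamma_i)$ and $L_0-\underline L_1=\frac12\sum_i\eta_i(x_i^\star)^2(1+\eta_i/\beta_i)\ge\ell^2/2$.
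\end{proof}

We now show that one more index always closes the gap between $L_k$ and $\widehat L_k$. We need the following two statements, the second of which is proved in the appendix.

\begin{lemma}[Multiple eigenvalues]\label{lem:multiple}
Let $y\in\R^n$ have non-zero entries, let $\delta\in\R^n$ and $\kappa\in\R$, and set $\Jc\coloneqq\{i:\delta_i=\kappa\}$. If the space $\{z\in\R^n:(\Diag[\delta]-\kappa\I_n)z\in\R y\}$ has dimension at least two, then it equals $\R^\Jc$.
\end{lemma}

\begin{proof}
If $\Jc$ were empty, the space would be a line. So let $j\in\Jc$. If $(\Diag[\delta]-\kappa\I_n)z=ty$, the $j$th coordinate gives $t=0$, whence $z\in\R^\Jc$. The reverse inclusion is clear.
\end{proof}

\begin{theorem}[Schur--Horn theorem with a kernel vector]\label{th:SH}
Let $y\in\R^n$ have non-zero entries, let $k$ be an integer, and let $\mathcal K$ be the set of real symmetric matrices $M$ with $0\preceq M\preceq\I_n$, $My=0$ and $\tr[M]=k$. For every $M_0\in\mathcal K$, there exists $M\in\mathcal K$ with $\diag M=\diag M_0$ which has at most two eigenvalues in $(0,1)$, counted with multiplicity. In particular, $M$ has rank at most $k+1$.
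\end{theorem}

The matrix $\Pi_1+\Pi_0/2$ in the proof of Proposition \ref{prop:hard}.$(ii)$ shows that the rank bound is sharp for every $k\ge1$.

\begin{theorem}[One extra index]\label{th:extra}
For every team and every $k\in\{1,\dots,n-1\}$,
\[
L_{k+1}<\widehat L_k\le L_k,\qquad L_0-L_k\ge\Big(1-\frac1k\Big)(L_0-\widehat L_k).
\]
Moreover, $\widehat L_k$ is attained by a matrix with spectrum $(1,\dots,1,s,1-s,0,\dots,0)$, where $s\in[0,1]$. It is therefore attained by a market with $k-1$ noise-free indices and at most two further, possibly noisy, ones.
\end{theorem}

\begin{proof}
\emph{Step $1$: shape of a minimiser.} Let $\Pi$ minimise $L$ on $\Cc_k$, and set $x\coloneqq x(\Pi)$, $y\coloneqq v\odot x$ and $H\coloneqq H(x)=\Diag[x\odot x]-yy^\top$. By Theorem \ref{th:effort}.$(i)$, $x$ and $y$ have positive entries, so $H\succ0$. By the first-order condition, $\Pi$ maximises $\tr[H\,\cdot\,]$ on $\Cc_k$. Let $\kappa>0$ be the $k$th largest eigenvalue of $H$. For $\Pi'\in\Cc_k$,
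\[
\tr[H\Pi']=\kappa\tr[\Pi']+\tr[(H-\kappa\I_n)\Pi']\le\kappa k+\tr[(H-\kappa\I_n)^+],
\]
with equality for a projection on $k$ leading eigenvectors. Equality thus holds for $\Pi$. This forces $\tr[\Pi]=k$ and $\Pi=\Pi_++M_0$, where $\Pi_+$ is the spectral projection of $H$ on $(\kappa,\infty)$, and where $0\preceq M_0\preceq\I_n$ is supported on $E\coloneqq\ker(H-\kappa\I_n)$. The trace of $M_0$ is an integer.

\medskip
\emph{Step $2$: rank reduction.} If $\dim E=1$, then $M_0$ is a projection, and we set $M\coloneqq M_0$. Otherwise, Lemma \ref{lem:multiple} gives $E\subset\R^\Jc$, where $\Jc\coloneqq\{i:x_i^2=\kappa\}$. Since $Hz=\kappa z-(y\cdot z)y$ on $\R^\Jc$, we get $E=\R^\Jc\cap y^\perp$. Theorem \ref{th:SH}, applied in $\R^\Jc$, then provides $0\preceq M\preceq\I_n$, supported on $E$, with $\diag M=\diag M_0$ and at most two eigenvalues in $(0,1)$.

In both cases $\Pi'\coloneqq\Pi_++M\in\Cc_k$ has the announced spectrum. Besides, $\diag\Pi'=\diag\Pi$ and $\Pi'y=\Pi y$. By \eqref{eq:Ax}, $A(\Pi')x=a$, so $x(\Pi')=x$ and $L(\Pi')=\widehat L_k$.

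\medskip
\emph{Step $3$: conclusion.} Choose $\Pi''\in\Pc_{k+1}$ whose range contains that of $\Pi'$. Then $\Pi''-\Pi'\succeq0$ has trace one, and for small $\eps>0$
\[
L_{k+1}\le L(\Pi'')\le L\big(\Pi'+\eps(\Pi''-\Pi')\big)=\widehat L_k-\frac\eps2\tr[H(\Pi''-\Pi')]+O(\eps^2)<\widehat L_k.
\]
The last inequality of the theorem is trivial for $k=1$. For $k\ge2$, what precedes and convexity give $L_k<\widehat L_{k-1}\le L((1-1/k)\Pi)\le(1-1/k)\widehat L_k+L_0/k$.
\end{proof}

\subsection{Economic interpretation of optimal indices}

\paragraph{The malus.}
By Theorem \ref{th:effort}, a negative own-signal loading always shows that the index can be improved, and it identifies a weight to reverse. In the four-agent calibration of \cite[Appendix B]{BPT}, the loading of agent $3$ turns negative at $\gP\approx0.629$. The risk aversions of that calibration give $\theta_3>1/4$ for every $\gP\ge1$. In this range, the same agent has a loading above $1/4$ under any locally optimal index.

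\paragraph{Who is covered.}
In the regime of Theorem \ref{th:main}, the factor $X^i$ enters the indices if and only if $a_i/\beta_i>\ell$. The other factors get zero weight, even though they are informative, and the corresponding agents keep their no-index effort.

\paragraph{Market neutrality.}
In the same regime, every index $m$ satisfies
\[
\sum_{i=1}^n\sgn(\rho_i)\sqrt{\frac{1-\rho_i^2}{\gamma_i}}\;w_{i,m}=0.
\]
When the correlations share a sign, each optimal index is therefore long in some local factors and short in others. The agents hold both sides of it, and the principal holds nothing. In a homogeneous team, the equally weighted index instead puts all agents on the same side. The principal must then take the other one, and by Proposition \ref{prop:homog}.$(ii)$ the index becomes worthless as $\gP\longrightarrow\infty$. These conclusions rely on signed weights, and we do not treat long-only indices.

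\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:value}]
\emph{Step $1$: the precision matrix.} Let $N\coloneqq\Diag[\nu]$ and $D\coloneqq\Diag[(h_i/\sqrt{\tau_i})_i]$, so that $\Diag[\rho]w=ND\bar w$. Then
\[
\Sigma=\begin{pmatrix}N^2&N^2D\bar w\\\bar w^\top DN^2&G+\bar w^\top DN^2D\bar w\end{pmatrix},\qquad\Sigma^{-1}\begin{pmatrix}g\\0\end{pmatrix}=\begin{pmatrix}Pg\\-G^{-1}\bar w^\top Dg\end{pmatrix},\qquad g\in\R^n,
\]
where $P\coloneqq N^{-2}+D\Pi D$. Let $K\coloneqq\bar\tau(\Diag[\theta]-\theta\theta^\top)$, whose entries are $\sqrt{\tau_i\tau_j}(\I_n-vv^\top)_{i,j}$. We have $\Diag[c]+K\odot P=\Diag[h]A(\Pi)\Diag[h]$. Hence $\lambda\coloneqq(x_i/h_i)_i$ solves
\begin{equation}\label{eq:lambda}
(\Diag[c]+K\odot P)\lambda=1_n-\theta.
\end{equation}

\emph{Step $2$: first-order conditions.} Set $g_0\coloneqq0$, $g_i\coloneqq\lambda_ie_i$ for $i\ge1$, $\bar g\coloneqq\sum_{i=0}^n\theta_ig_i$, and
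\[
z^i\coloneqq\theta_i\begin{pmatrix}1_n\\0\end{pmatrix}+\tau_i\Sigma^{-1}\begin{pmatrix}g_i-\bar g\\0\end{pmatrix},\qquad i\in\{0,\dots,n\}.
\]
These vectors sum to $(1_n,0)$, so $z^0$ is indeed the residual exposure. By \eqref{eq:lambda}, $z^{Q,i,i}=\theta_i+((K\odot P)\lambda)_i=1-c_i\lambda_i$. The gradient of $nf$ with respect to $z^i$ is therefore
\[
\frac{1-z^{Q,i,i}}{c_i}\begin{pmatrix}e_i\\0\end{pmatrix}-\Sigma\Big(\frac{z^i}{\tau_i}-\frac{z^0}{\tau_0}\Big)=0,
\]
so $z=z^\star$. Since $Dg_i=x_ie_i/\sqrt{\tau_i}$ and $D\bar g=(v\odot x)/\sqrt{\bar\tau}$, this proves \eqref{eq:loadings}.

\medskip
\emph{Step $3$: the value.} As $\sum_{i=0}^n\tau_i(g_i-\bar g)=0$,
\[
\sum_{i=0}^n\frac{\|z^i\|_\Sigma^2}{\tau_i}=\frac{\|\nu\|^2}{\bar\tau}+\sum_{i=0}^n\tau_i\|g_i-\bar g\|_P^2=\frac{\|\nu\|^2}{\bar\tau}+\lambda^\top(K\odot P)\lambda.
\]
The remaining terms of $nf(z)$ add up to $\sum_i(1/(2c_i)-c_i\lambda_i^2/2)$. Finally, $\lambda^\top(\Diag[c]+K\odot P)\lambda=a\cdot x=2L(\Pi)$, which gives \eqref{eq:value}.
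\end{proof}

The next lemma uses the Schur--Horn theorem \cite{Horn} in the following form: every vector with entries in $[0,1]$ and integer sum $k$ is the diagonal of a real projection of rank $k$.

\begin{lemma}[Balanced tight frames]\label{lem:frame}
Let $k\ge2$ be an integer, let $\eta\in[0,1/4]^n$ have sum $k$, and let $v\in\R^n$. Set $\omega\coloneqq\max_i|v_i|\sqrt{\eta_i}$. If $5\omega^2\le\sum_iv_i^2\eta_i$, then \eqref{eq:frame} has a solution.
\end{lemma}

\begin{proof}
\emph{Step $1$: three groups.} Adding indices with $\eta_i=0$, we may assume that $3$ divides $n$. Sort the indices by decreasing $\eta_i$, and cut the list into consecutive triples. We build groups $\Jc_1$, $\Jc_2$, $\Jc_3$ by giving one member of each triple to each group. Write
\[
m_g\coloneqq\sum_{i\in\Jc_g}\eta_i,\qquad t_g\coloneqq\bigg(\sum_{i\in\Jc_g}v_i^2\eta_i\bigg)^{1/2}.
\]
Within each triple, we match the values $v_i^2\eta_i$ in decreasing order with the current values of $t_g^2$ in increasing order. By induction, the $t_g^2$ differ pairwise by at most $\omega^2$. By telescoping along the sorted list, the $m_g$ differ pairwise by at most $1/4$. Therefore
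\[
m_g\ge\frac{k-1/2}3\ge\frac k4,\qquad t_g^2\ge\frac{5\omega^2-2\omega^2}3=\omega^2.
\]
For any labelling of the groups, it follows that $t_1^2\le t_2^2+\omega^2\le(t_2+t_3)^2$.

\medskip
\emph{Step $2$: a tight frame in each group.} The numbers $k\eta_i/m_g$, $i\in\Jc_g$, lie in $[0,1]$ and sum to $k$. Factorising a projection with this diagonal and rescaling, we obtain $u_i\in\R^k$ with
\begin{equation}\label{eq:group}
\|u_i\|^2=\eta_i,\qquad\sum_{i\in\Jc_g}u_iu_i^\top=\frac{m_g}k\I_k.
\end{equation}
These relations are preserved if we change the sign of any $u_i$, or apply one orthogonal map to a whole group.

\medskip
\emph{Step $3$: choice of signs.} Let $s_g\coloneqq\sum_{i\in\Jc_g}v_iu_i$. If we choose the signs successively so that each term has non-negative inner product with the sum of the previous ones, then $\|s_g\|\ge t_g$. The opposite rule gives $\|s_g\|\le t_g$. Use the first rule in all groups, and label them so that $\|s_1\|$ is the largest of the three norms. If $\|s_1\|\le\|s_2\|+\|s_3\|$, these norms satisfy all the triangle inequalities.

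Otherwise, move the signs in $\Jc_1$, one at a time, to those given by the second rule. Each change alters $\|s_1\|$ by at most $2\omega$, and at the end $\|s_1\|\le t_1\le t_2+t_3\le\|s_2\|+\|s_3\|$. Stop as soon as $\|s_1\|\le\|s_2\|+\|s_3\|$. Since $\|s_2\|$ and $\|s_3\|$ are at least $\omega$, we then have
\[
\|s_1\|\ge\|s_2\|+\|s_3\|-2\omega\ge\big|\|s_2\|-\|s_3\|\big|,
\]
and the triangle inequalities hold again.

\medskip
\emph{Step $4$: closing the triangle.} As $k\ge2$, there are three vectors of $\R^k$ with norms $\|s_g\|$ and zero sum. Map each $s_g$ to the corresponding vector by an orthogonal transformation of its group. Then $\sum_iv_iu_i=0$, and summing \eqref{eq:group} over $g$ gives $\sum_iu_iu_i^\top=\I_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:SH}]
\emph{Step $1$: a variational problem.} Let $V\coloneqq y^\perp$, and let $\mathcal K_2\coloneqq\{M\in\mathcal K:\operatorname{rank}(M-M^2)\le2\}$ be the set of elements of $\mathcal K$ with at most two eigenvalues in $(0,1)$. It is compact. It is non-empty, since $0\le k=\tr[M_0]\le\dim V$. Let $M$ minimise
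\[
\Psi(M)\coloneqq\|\diag M-\diag M_0\|^2
\]
on $\mathcal K_2$. Set $\delta\coloneqq\diag(M_0-M)$, and let $\Delta$ be the compression of $\Diag[\delta]$ to $V$. For $M'\in\mathcal K$,
\begin{equation}\label{eq:Psi}
\Psi(M')-\Psi(M)=-2\tr[\Delta(M'-M)]+\|\diag(M'-M)\|^2.
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:claim}
M\text{ maximises }\tr[\Delta\,\cdot\,]\text{ on the whole of }\mathcal K,
\end{equation}
for then $\|\delta\|^2=\tr[\Delta(M_0-M)]\le0$.

The set $\mathcal K_2$ is invariant under conjugation by $\mathrm e^{\eps\Theta}$, for $\Theta$ skew-symmetric and supported on $V$. By \eqref{eq:Psi}, $\tr[\Delta[\Theta,M]]=0$ for all such $\Theta$, so $\Delta$ and $M$ commute. Fix an orthonormal basis of $V$ made of common eigenvectors. For a basis vector $q$, write $\Delta q=\kappa_qq$ and $Mq=s_qq$. Since $\tr[M]$ is an integer, $M$ has either no eigenvalue in $(0,1)$, or exactly two.

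\medskip
\emph{Step $2$: the case of a projection.} Suppose that $M$ is a projection, and let $p$ and $q$ be basis vectors with $s_p=1$ and $s_q=0$. For small $\eps>0$, $M+\eps(qq^\top-pp^\top)\in\mathcal K_2$, so \eqref{eq:Psi} gives $\kappa_q\le\kappa_p$. Thus $M$ projects on $k$ leading eigenvectors of $\Delta$ in $V$, and \eqref{eq:claim} holds.

\medskip
\emph{Step $3$: the fractional plane.} Suppose from now on that $M$ has two eigenvalues in $(0,1)$, and let $F\subset V$ be the plane spanned by the corresponding basis vectors. If $\Xi$ is symmetric, traceless and supported on $F$, then $M+\eps\Xi\in\mathcal K_2$ for small $|\eps|$, so $\tr[\Delta\Xi]=0$. Hence $\Delta$ acts on $F$ as a scalar $\kappa$. For $z\in V$, $\Delta z=\kappa z$ is equivalent to $(\Diag[\delta]-\kappa\I_n)z\in\R y$. By Lemma \ref{lem:multiple},
\[
F\subset E\coloneqq\{z\in V:\Delta z=\kappa z\}=\R^\Jc\cap y^\perp,\qquad\Jc\coloneqq\{i:\delta_i=\kappa\}.
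\]
Note that $E$ is invariant under $M$. If $E=V$, then \eqref{eq:claim} is trivial. Otherwise, fix basis vectors $p\in F$ and $q$ with $\kappa_q\ne\kappa$. Then $q\perp E$ and $s_q\in\{0,1\}$. We shall rotate $p$ towards $q$, and cancel the first-order effect on the diagonal by a motion inside $E$.

\medskip
\emph{Step $4$: the compensating motion.} Consider the linear subspace of $\R^n$
\[
\mathcal T\coloneqq\big\{\diag([\Theta,M]+\Xi)\big\},
\]
where $\Theta$ ranges over the skew-symmetric matrices supported on $E$, and $\Xi$ is as in Step $3$. We claim that $p\odot q\in\mathcal T$.

Let $\delta'\perp\mathcal T$, and let $\Delta'$ be the compression of $\Diag[\delta']$ to $E$. The matrices $[\Theta,M]$ and $\Xi$ are supported on $E$, so $\tr[\Delta'[\Theta,M]]=\tr[\Delta'\Xi]=0$. By the first identity, $\Delta'$ commutes with $M$ on $E$, and thus leaves the spectral subspace $F$ invariant. By the second, it acts on $F$ as a scalar $\kappa'$. For $z\in F$, the vector $(\Diag[\delta']-\kappa'\I_n)z$ therefore lies in $\R^\Jc$ and is orthogonal to $E$. It is thus a multiple of the restriction of $y$ to $\Jc$. Since $\dim F=2$, Lemma \ref{lem:multiple}, applied this time in $\R^\Jc$, shows that $\delta'_i=\kappa'$ whenever $p_i\ne0$. Hence $\delta'\cdot(p\odot q)=\kappa'\,p\cdot q=0$, which proves the claim.

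\medskip
\emph{Step $5$: second variation.} Let $\Theta_0\coloneqq qp^\top-pq^\top$, so that $\diag([\Theta_0,M])=2(s_p-s_q)\,p\odot q$. By Step $4$, we can choose $\Theta$ and $\Xi$ with $\diag([\Theta+\Theta_0,M]+\Xi)=0$. For small $|\eps|$, the matrix
\[
M_\eps\coloneqq\mathrm e^{\eps\Theta}\mathrm e^{\eps\Theta_0}(M+\eps\Xi)\mathrm e^{-\eps\Theta_0}\mathrm e^{-\eps\Theta}
\]
belongs to $\mathcal K_2$, and $\diag(M_\eps-M)=O(\eps^2)$. Moreover, $\Theta$ commutes with $\Delta$, and
\[
\mathrm e^{-\eps\Theta_0}\Delta\,\mathrm e^{\eps\Theta_0}=\Delta+(\kappa_q-\kappa)\big(\sin^2\eps\,(pp^\top-qq^\top)+\sin\eps\cos\eps\,(pq^\top+qp^\top)\big).
\]
Using $\tr[\Delta\Xi]=0$ and $(M+\eps\Xi)q=s_qq$, we obtain
\[
\tr[\Delta(M_\eps-M)]=(\kappa_q-\kappa)\big(s_p-s_q+\eps\,p^\top\Xi p\big)\sin^2\eps.
\]
By \eqref{eq:Psi} and minimality,
\[
0\le\Psi(M_\eps)-\Psi(M)=2(\kappa_q-\kappa)(s_q-s_p)\eps^2+O(\eps^3).
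\]
Since $0<s_p<1$, we conclude that $s_q=1$ if $\kappa_q>\kappa$, and $s_q=0$ if $\kappa_q<\kappa$. This holds for every basis vector $q$ with $\kappa_q\ne\kappa$. Hence $M$ maximises $\tr[(\Delta-\kappa\I_n)\,\cdot\,]$ on $\mathcal K$. As the trace is constant on $\mathcal K$, this is \eqref{eq:claim}.

\medskip
Finally, if $M$ has two eigenvalues in $(0,1)$, their sum is an integer and so equals $1$. The rank of $M$ is thus at most $k+1$.
\end{proof}

\end{document}
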